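# The Minimax Budget of Multi-Metric Adaptive Experiments with Arbitrary Linear Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-metric experiment must use a fixed budget to find the treatment whose worst metric improves most on a control. We determine the minimax budget for this task, up to polylogarithmic factors, in every Gaussian linear model. Metrics may be correlated, treatments may share parameters, and arbitrary known constants such as margins or costs may be added to the effects. The budget for accuracy $\varepsilon$ is $W^2/\varepsilon^2$, where $W$ is the Gaussian width of the best static design. The new part is the lower bound. It holds for all adaptive algorithms, and its loss does not depend on the number of treatments or actions. In particular, every $d$-dimensional linear bandit has a subset of arms whose best member costs order $W^2/(\varepsilon^2\log^4 d)$ samples to approximate. The polynomial gains from adaptivity found recently in linear bandits can therefore always be removed by making some arms ineligible.

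## 1 Introduction

Online platforms compare many candidate changes on many metrics, and they adopt adaptive designs in the hope of saving traffic. The budget is set before the effects are known. A planner therefore needs the number of samples that suffices whatever the effects are, and needs to know how far adaptivity can reduce it. Zhang et al. (2025) introduced the multi-metric multi-armed bandit (`M3AB`) and bounded the error of their algorithm `SHRVar`. They left open lower bounds, correlated metrics, and linear structure. We treat the three together, in the minimax sense.

**Experimentation Framework.** Each pull returns a Gaussian vector whose mean is linear in an unknown $\theta\in\mathbb R^d$. The effect of each treatment on each metric is an affine function of $\theta$. The experiment either keeps the control or recommends a treatment, which is judged by its worst metric. With one metric this is best arm identification. With one treatment it is validation, that is, deciding whether all metrics improve.

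**Challenges.** A static design estimates all effects uniformly at a cost given by a Gaussian width. The usual change of measure against adaptive algorithms sees only the largest variance, which can be smaller than the squared width by a factor of order $d$. The obstacle is real: Maiti et al. (2026) construct a linear bandit in which adaptivity beats the width by a polynomial factor. Their algorithm finds the relevant subspace cheaply and then samples only there. A general lower bound has to prevent this for every geometry.

**Related Work.** The closest result is also due to Maiti et al. (2026), who prove that the width is necessary for non-adaptive designs. For adaptive algorithms they prove a general bound of order $d\log(1/\delta)/\varepsilon^2$, and stronger bounds for balls, cubes, $m$-sets and multi-task bandits.

**Contributions.**

- We prove that the Gaussian width is necessary for every adaptive algorithm in every linear `M3AB` model, up to factors logarithmic in the dimension and the number of metrics (Theorem 1).
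- For selection with one metric, and for validation with any number of metrics, the loss is $O(\log^4 d)$ and the confidence term is tight (Theorem 2).
- For ordinary linear bandits, we obtain the same width bound on a subset of the arms (Corollary 1).

## 2 Related Works

**Fixed-Budget Identification.** `SHRVar` builds on sequential halving (Karnin et al., 2013). Limits on instance-dependent error exponents for unstructured arms are studied by Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026). Our question concerns the worst-case budget at a given error probability.

**Gaussian Width.** Design-based algorithms for linear bandits were developed by Soare et al. (2014) and Fiez et al. (2019). Katz-Samuels et al. (2020) replaced their union bounds by Gaussian widths, and our upper bound is their argument. Arias-Castro et al. (2013) showed that adaptivity gains little in sparse estimation. Our worst case over subsets parallels hereditary discrepancy, which a factorization norm determines up to logarithms (Matoušek et al., 2020).

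**Proof Techniques.** We use soft covering by random codes (Wyner, 1975), in a high-probability form that permits a union bound (Cuff, 2016). Tracking entropy along a Gaussian posterior is in the spirit of stochastic localization (Eldan, 2013). Concentration of matrix-valued Lipschitz functions is studied by Huang and Tropp (2021). Lemma 6 combines restricted invertibility, as used by Nikolov et al. (2013), with the standard hard distribution for depth-two formulas (see Jayram et al., 2003).

## 3 Preliminaries

Throughout, $d\ge2$ and $L=1+\log d$. The symbols $c$, $C$ and $\lesssim$ refer to positive universal constants. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|x\|_A^2=x^\top Ax$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. The vector $G$ is standard Gaussian.

**Linear `M3AB`.** Pulling action $a$ returns $F_a\theta$ plus independent standard Gaussian noise, where $F_a$ is a known matrix. Vector rewards with any known nonsingular covariance take this form after whitening. Let $B_a=F_a^\top F_a$. We assume that the set of all $B_a$ is compact, and call its convex hull $\mathcal D$ the set of *designs*. The set $\mathcal D_+$ of positive definite designs is assumed nonempty.

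There are $K$ treatments and $M$ metrics. Given known vectors $x_{k,i}$ and known constants $\xi_{k,i}$, define
$$z_{k,i}=\langle x_{k,i},\theta\rangle+\xi_{k,i},\qquad v_k=\min_{i\le M}z_{k,i},\qquad v_0=0,$$
where option $0$ is the control. The constants can represent validation thresholds, guardrail margins, or costs. In the model of Zhang et al. (2025), $\theta$ stacks the mean vectors of the arms and $\langle x_{k,i},\theta\rangle$ is a standardized difference from the control.

Let $\mathcal X\ne\{0\}$ be the set of the vectors $x_{k,i}$. Each vector is labeled by one pair $(k,i)$ under which it occurs. A *transversal* is a subset of $\mathcal X$ whose labels use each treatment at most once. For $S\subseteq\mathcal X$, let $h_S(\theta)=\max_{x\in S}\langle x,\theta\rangle$.

**Objective.** An algorithm makes $T$ pulls, adaptively and possibly at random, and returns $\hat k\in\{0,\dots,K\}$. Its *transcript* consists of its random seed and its observations.

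**Definition 1 (Minimax Budget).** $T^*(\varepsilon,\delta)$ is the least $T$ with the following property. For every table $\xi$ there is an algorithm, which may depend on $\xi$, such that for all $\theta$,
$$\mathbb P_\theta\Big(v_{\hat k}\ge\max_{0\le k\le K}v_k-\varepsilon\Big)\ge1-\delta .$$

## 4 Characterization of the Complexity

For $A\in\mathcal D_+$, define
$$W(A)=\mathbb E\max_{x\in\mathcal X}|\langle x,A^{-1/2}G\rangle|,\qquad \sigma(A)=\max_{x\in\mathcal X}\|x\|_{A^{-1}},$$
$$\Psi(A)=\max_{V\subseteq\mathcal X,\ |V|\ge2}\ \sqrt{\log|V|}\,\min_{x\ne y\in V}\|x-y\|_{A^{-1}},$$
with $\Psi(A)=0$ if $|\mathcal X|=1$. Let $W$, $\sigma$ and $\Psi$ be the respective infima over $\mathcal D_+$. We write $\sigma_{\mathcal X'}$ for $\sigma$ computed on a subset $\mathcal X'$.

**Proposition 1.** $\sigma+\Psi\lesssim W\lesssim\sigma+L\Psi$.

**Variance and Entropy.** The width can be large for two reasons. Every design may leave some effect with a large variance, which is measured by $\sigma$. Alternatively, every design may leave very many well-separated effects, which is measured by $\Psi$. Our main task is to show that adaptivity cannot avoid the second cost.

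## 5 A Static Algorithm for Linear `M3AB`

**Algorithm 1** (static design with parameter $n$).

1. Choose designs with $W(A_1)\le\sqrt2\,W$ and $\sigma(A_2)\le\sqrt2\,\sigma$.
2. Using Carathéodory's theorem, write $(A_1+A_2)/2$ as a convex combination $\sum_a\lambda_aB_a$ of at most $d^2$ terms.
3. Pull each of these actions $\lceil n\lambda_a\rceil$ times and compute the least-squares estimate $\hat\theta$.
4. Return the option with the largest value at $\hat\theta$.

**Proposition 2.** With $n=16\big(W+\sigma\sqrt{2\log(1/\delta)}\big)^2/\varepsilon^2$, Algorithm 1 meets the requirement of Definition 1. Hence
$$T^*(\varepsilon,\delta)\le C\,\frac{W^2+\sigma^2\log(1/\delta)}{\varepsilon^2}+d^2 .$$

Both propositions are standard. Appendix B gives the proofs.

## 6 Theoretical Results

**Theorem 1.** For every linear `M3AB` model and every $\varepsilon>0$,
$$\frac{c}{L^4(L^2+\log M)}\cdot\frac{W^2}{\varepsilon^2}\ \le\ T^*(\varepsilon,1/10)\ \le\ C\,\frac{W^2}{\varepsilon^2}+d^2 .$$

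**Theorem 2.** Suppose that $M=1$ (selection) or $K=1$ (validation). For all $\varepsilon>0$ and $\delta\le1/10$,
$$T^*(\varepsilon,\delta)\ge\frac{c}{\varepsilon^2}\Big(\frac{W^2}{L^4}+\sigma^2\log\frac1\delta\Big).$$

The next statement involves neither a control nor added constants.

**Corollary 1.** Let $\mathcal X\subset\mathbb R^d$ be a compact spanning set of arms, where pulling $x$ returns $\mathcal N(\langle x,\theta\rangle,1)$. There is a finite $S\subseteq\mathcal X$ with the following property for all $\varepsilon\le1$. Any algorithm that returns an $\varepsilon$-best element of $S$ with probability at least $0.9$ for every $\theta$ needs at least $(cW^2/L^4-C)/\varepsilon^2$ pulls, even if it may pull all of $\mathcal X$.

All three results rest on the following construction.

**Theorem 3.** There is a universal $C_0$ such that the following holds if $\Psi\ge C_0\sigma(L+\sqrt{\log M})$. There are a transversal $S$ and, for every $\varepsilon>0$, priors $\Pi_0,\Pi_1$ on $\theta$ with
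$$\Pi_0(h_S\le\varepsilon)\ge0.95,\qquad \Pi_1(h_S\ge2\varepsilon)\ge0.95.$$
For every adaptive algorithm with $T\le c\Psi^2/(L\varepsilon^2)$, the laws of the transcript under the two priors are within total variation distance $0.06$.

**Proof Roadmap.** Theorem 3 is proved in Appendix C and the other results in Appendix D. Under $\Pi_0$ the parameter is Gaussian. We let a hidden Gaussian vector $X$, whose correlation with the parameter is $\rho\asymp L^{-1/2}$, select a vector $Z\in\mathcal X$ with a large effect.

A log-Sobolev inequality bounds the information gained about $Z$ in terms of the matrix $D$ by which the experiment reduces the posterior covariance. An adaptive algorithm would like to align $D$ with $Z$. The key estimate is
$$\mathbb E\,\big\|\mathbb E[D\mid X]-\mathbb ED\big\|\le3\rho\sqrt L .$$
It says that, as seen from $X$, every adaptive design is nearly static.

A small random code of values of $Z$ then imitates the Gaussian prior against all algorithms at once. This code is $S$, and $\Pi_1$ plants one of its elements. The code is too small to contain a large effect by chance.

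**Role of the Subset.** Corollary 1 is false with $S=\mathcal X$. In the example of Maiti et al. (2026), a union of $m$ balls in separate $p$-dimensional subspaces, static designs cost order $mp^2/\varepsilon^2$ while an adaptive algorithm uses about $(mp+p^2)/\varepsilon^2$ samples. Corollary 1 restores the cost $mp^2/\varepsilon^2$, up to logarithms, on a subset. The worst case over $\xi$ in Definition 1 plays the same role.

**Logarithmic Factors.** At least one logarithm must be lost. For $d$ independent unit-variance arms, $W^2\asymp d\log d$, while median elimination uses $O(d/\varepsilon^2)$ samples (Even-Dar et al., 2002).

**Comparison to `SHRVar`.** In the model of Zhang et al. (2025), a shift of $\theta$ absorbs $\xi$, so the worst case over $\xi$ imposes nothing. Let $\omega_{k,i}$ be their relative variance of treatment $k$ on metric $i$. Under sampling proportions $\lambda$, the squared norm of $x_{k,i}$ is $\omega_{k,i}/\lambda_k+(1-\omega_{k,i})/\lambda_0$. Apply Lemma 5 to the transversal that maximizes each $\omega_{k,i}$ over $i$, and to the single vector that maximizes $1-\omega_{k,i}$. For $\delta\le1/10$ this gives
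$$T^*(\varepsilon,\delta)\gtrsim\Big(\sum_k\max_i\omega_{k,i}+\max_{k,i}(1-\omega_{k,i})\Big)\frac{\log(1/\delta)}{\varepsilon^2}.$$
The bracket is the variance factor of their complexity $H_3'$. It is thus unavoidable in our formulation, under any nonsingular correlation between metrics.

## 7 Conclusion

One static quantity gives the minimax budget of every Gaussian linear multi-metric experiment up to logarithms, so any larger saving from adaptivity must come from favorable effects or constants. Our bounds are not instance-dependent, and they assume known covariances. We do not determine the best power of the logarithm, or the dependence on $\delta$ when both $K$ and $M$ exceed one.

## Appendix A: Tools

We use Gaussian concentration, Dudley's inequality and volumetric covering bounds (Vershynin, 2018), together with the following facts.

**(F1) Sudakov's inequality.** There is $c_1>0$ such that $\mathbb E\max_{y\in V}\langle y,G\rangle\ge4c_1u\sqrt{\log|V|}$ whenever the points of $V$ are at mutual distance at least $u$.

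**(F2) Log-Sobolev inequality** (Gross, 1975). If $\varphi>0$ is smooth and $Y\sim\mathcal N(\mu,\Delta)$, then
$$\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi\le\tfrac12\mathbb E\big[\|\nabla\varphi\|_\Delta^2/\varphi\big],$$
where all functions are evaluated at $Y$.

**(F3) Matrix concentration.** Let $F$ be a smooth map from $\mathbb R^d$ to symmetric $d\times d$ matrices with $\|\sum_i(\partial_iF)^2\|\le\kappa^2$ everywhere. For an independent copy $G'$ of $G$,
$$\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\,\mathbb E\Big\|\sum_iG_i'\,\partial_iF(G)\Big\|\le\frac\pi2\,\kappa\sqrt{2\log(2d)}.$$
The first inequality is from Pisier (1986, Theorem 2.2), and the second is from Tropp (2015, Theorem 4.1.1).

**(F4) Restricted invertibility** (Spielman and Srivastava, 2012). If $q_1,\dots,q_m\in\mathbb R^n$ satisfy $\sum_lq_lq_l^\top=I$, then some $\max\{1,\lfloor n/4\rfloor\}\ge n/8$ of them have Gram matrix $\succeq\frac n{4m}I$. For $n<4$, take the longest vector.

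**(F5) Change of measure** (Kaufmann et al., 2016). The transcript laws of an algorithm satisfy
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\|\theta-\theta'\|_{B_{a_t}}^2 .$$
If $\delta<1/2$ and some event has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta'$, this divergence is at least $\log\frac1{2.4\delta}$.

**Lemma 1 (Balancing).** Let $\kappa>0$, and let $\mathcal M$ be a set of positive semidefinite matrices such that every $A\in\mathcal D$ has some $\Phi\in\mathcal M$ with $\langle\Phi,A\rangle\le\kappa$. Then the average $\bar\Phi$ of some finite list from $\mathcal M$ satisfies $\langle\bar\Phi,A\rangle\le2\kappa$ for all $A\in\mathcal D$. The same $\bar\Phi$ is a convex combination of at most $d^2$ members of $\mathcal M$.

*Proof.* Finitely many of the open sets $\{A:\langle\Phi,A\rangle<3\kappa/2\}$ cover the compact set $\mathcal D$. By the minimax theorem, a mixture of these $\Phi$ has inner product at most $3\kappa/2$ with every design. Round its weights to rationals. The last claim is Carathéodory's theorem, since $d(d+1)/2+1\le d^2$. ∎

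## Appendix B: Proofs of Propositions 1 and 2

If $A\succeq A'/2$, each of $W(A)$, $\sigma(A)$ and $\Psi(A)$ is at most $\sqrt2$ times its value at $A'$. For $W$ this follows from Jensen's inequality.

*Proof of Proposition 1.* The left inequality follows from (F1) and from $\mathbb E|\langle x,A^{-1/2}G\rangle|=\sqrt{2/\pi}\,\|x\|_{A^{-1}}$.

For the right inequality, fix $A$ and choose coordinates in which $A=I$. Let $R\le2\sigma(A)$ be the diameter of $\mathcal X$. For $0<u\le R$, its covering numbers satisfy
$$\sqrt{\log N(u)}\le\min\Big\{\Psi(A)/u,\ \sqrt{d\log(3R/u)}\Big\}.$$
Splitting Dudley's integral at $R/d$ gives $\mathbb E\max_x\langle x,G\rangle\lesssim R+\Psi(A)\log d$. Also $W(A)\le\sigma(A)+2\,\mathbb E\max_x\langle x,G\rangle$. Now take $A$ to be the average of near-minimizers of $\sigma(\cdot)$ and $\Psi(\cdot)$. ∎

*Proof of Proposition 2.* The covariance of $\hat\theta$ is at most $2A_1^{-1}/n$ and at most $2A_2^{-1}/n$. By Gaussian concentration, with probability at least $1-\delta$,
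$$\max_{x\in\mathcal X}|\langle x,\hat\theta-\theta\rangle|\le\frac{2W+2\sigma\sqrt{2\log(1/\delta)}}{\sqrt n}=\frac\varepsilon2 .$$
On this event every $v_k$ is estimated within $\varepsilon/2$. ∎

## Appendix C: Proof of Theorem 3

Average two designs that minimize $\sigma(\cdot)$ and $\Psi(\cdot)$ up to a factor $\sqrt2$, and choose coordinates in which this average is $I$. Then $I\in\mathcal D$, and
$$|x|\le2\sigma\ \text{ for all }x\in\mathcal X,\qquad u\sqrt{\log|V|}\le2\Psi\ \text{ for every $u$-separated }V\subseteq\mathcal X. \tag{1}$$

We use a universal $\eta\in(0,1/2]$, fixed in Section C.5. The constants $C_1,C_2,C_3$ below do not depend on $\eta$, and $C_0$ is taken large after $\eta$ is fixed. Set
$$\rho=\eta/\sqrt L,\qquad t_0=c_1\rho\Psi/12,\qquad r=\varepsilon/t_0 .$$
We consider budgets with $r^2T\le\eta$. This is the condition $T\le c\Psi^2/(L\varepsilon^2)$ with $c=c_1^2\eta^3/144$.

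### C.1 Clusters

A *cluster* is a triple $(V,P,u)$, with $V\subseteq\mathcal X$, an orthogonal projection $P$ and $u>0$, such that
$$u\le|P(x-y)|\le|x-y|\le24u\quad(x\ne y\in V),\qquad u\sqrt{\log|V|}\ge\Psi/5. \tag{2}$$
By (1), every cluster has $u\le4\sigma$ and $u\sqrt{\log|V|}\le2\Psi$.

**Lemma 2.** There is a transversal $\mathcal X'$ such that every $A\in\mathcal D$ has a cluster with $V\subseteq\mathcal X'$ and $PAP\preceq511\,I$.

*Proof.* Put $\Gamma_A=(I+A)^{-1}$, so that $\|\Gamma_A\|\le1$. Choose at most $513^{d^2}$ designs whose matrices $\Gamma_A$ form a $1/256$-net of $\{\Gamma_A:A\in\mathcal D\}$ in operator norm.

Fix a design $A$ in this net. The design $(I+A)/2$ has inverse $2\Gamma_A$. By the definition of $\Psi$, there are $\tau>0$ and $V_0\subseteq\mathcal X$, with $H_0=\log|V_0|$, such that
$$2\|x-y\|_{\Gamma_A}^2\ge\tau^2\quad(x\ne y\in V_0),\qquad \tau^2H_0\ge\Psi^2 .$$
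By (1), a maximal $4\tau$-separated subset of $\mathcal X$ has log-cardinality at most $H_0/4$. Hence some ball of radius $4\tau$ contains a set $V_1\subseteq V_0$ with $|V_1|\ge e^{3H_0/4}$. Also $\tau^2\le32\sigma^2$, so $H_0\ge C_0^2(L^2+\log M)/32$.

Let each treatment independently choose a uniformly random metric, and let $\mathcal X'$ consist of the vectors whose labels are chosen. Then $|V_1\cap\mathcal X'|$ is a sum of independent Bernoulli variables with total mean $|V_1|/M$. It falls below half its mean with probability at most $\exp(-|V_1|/(8M))$. For large $C_0$, this probability is less than $513^{-d^2}$, and $|V_1|/(2M)\ge e^{H_0/2}$. We can therefore fix $\mathcal X'$ so that $V=V_1\cap\mathcal X'$ satisfies $\log|V|\ge H_0/2$ for every design in the net.

Now take any $A'\in\mathcal D$, and a net design $A$ with $\|\Gamma_A-\Gamma_{A'}\|\le1/256$. Let $P$ project onto the eigenspaces of $A'$ with eigenvalue at most $511$. Then $PA'P\preceq511\,I$ and $\Gamma_{A'}\preceq P+I/512$. Distinct $x,y\in V$ satisfy $|x-y|\le8\tau$, so
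$$|P(x-y)|^2\ge\frac{\tau^2}2-\frac{64\tau^2}{256}-\frac{64\tau^2}{512}=\frac{\tau^2}8 .$$
Thus (2) holds with $u=\tau/3$. ∎

### C.2 A hidden label

Let $X,X'$ be independent standard Gaussian vectors, and put
$$g=\rho X+\sqrt{1-\rho^2}\,X',\qquad \theta=rg .$$
The law of $\theta$ is $\Pi_0$.

For a cluster $(V,P,u)$, set $H=\log|V|$ and $\beta=\sqrt H/(c_1u)$. Given $X$, and independently of everything else, draw $Z\in V$ with probabilities
$$\pi(x\mid X)\propto\exp\big(\beta\langle Px,X\rangle\big).$$
Write $\pi(x)=\mathbb P(Z=x)$.

**Lemma 3.** $\mathbb P(\langle Z,g\rangle\ge2t_0)\ge0.99$.

*Proof.* Let $Y=\max_{x\in V}\langle Px,X\rangle$. By (F1), (1), (2) and concentration, $Y\ge3c_1u\sqrt H$ except with probability $\exp(-c_1^2\Psi^2/(200\sigma^2))$.

Given $X$, the probability that $\langle PZ,X\rangle<Y-2H/\beta$ is at most $|V|e^{-2H}=e^{-H}$. Here $H\ge\Psi^2/(400\sigma^2)$ and $2H/\beta=2c_1u\sqrt H$. Outside these two events, $\langle PZ,X\rangle\ge c_1\Psi/5$.

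Finally,
$$\langle Z,g\rangle=\rho\langle PZ,X\rangle+\big\langle Z,\ \rho(I-P)X+\sqrt{1-\rho^2}\,X'\big\rangle .$$
Since $Z$ depends on $X$ only through $PX$, the last term is, given $Z$, a centered Gaussian with variance at most $4\sigma^2$. It suffices that this term exceed $-c_1\rho\Psi/30$, and we have $\rho\Psi\ge\eta C_0\sigma$. For large $C_0$, the three failure probabilities sum to at most $0.01$. ∎

The gradient of $\log\pi(x\mid\cdot)$ at $X$ is $\beta P(x-\mathbb E[Z\mid X])$. Its norm is at most $b=24\beta u=24\sqrt H/c_1$. Define
$$s=b^{-1}\nabla\log\pi(Z\mid X),\qquad \Phi=\mathbb E[ss^\top].$$
Then $|s|\le1$ and $Ps=s$, so $PAP\preceq511\,I$ implies $\langle\Phi,A\rangle\le511$.

By Lemmas 1 and 2, there are at most $d^2$ clusters inside $\mathcal X'$, indexed by $j$, and probabilities $p_j$ such that
$$\sum_jp_j\langle\Phi_j,B_a\rangle\le1022\qquad\text{for every action }a. \tag{3}$$

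### C.3 What an adaptive algorithm learns

Run any algorithm on $\theta=rg$, and let $\mathcal F_t$ be generated by its transcript up to time $t$. The posterior of $g$ is $\mathcal N(m_t,\Sigma_t)$, where
$$\Sigma_t=\Big(I+r^2\sum_{t'\le t}B_{a_{t'}}\Big)^{-1}.$$
The matrix $\Sigma_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increment $m_t-m_{t-1}$ has law $\mathcal N(0,\Sigma_{t-1}-\Sigma_t)$. The posterior of $X$ is
$$\nu_t=\mathcal N\big(\rho m_t,\ I-\rho^2(I-\Sigma_t)\big).$$
Put $D=I-\Sigma_T$. Then $0\preceq D\preceq I$ and $D\preceq r^2\sum_tB_{a_t}$.

**Lemma 4.** For every cluster and every algorithm, the mutual information satisfies
$$I(Z;\mathcal F_T)\le\tfrac12\rho^2b^2\big(\langle\Phi,\mathbb ED\rangle+3\rho\sqrt L\big).$$

*Proof.* Condition on $\mathcal F_{t-1}$. The posterior probability
$$\varphi_x=\mathbb P(Z=x\mid\mathcal F_t)=\int\pi(x\mid y)\,\nu_t(dy)$$
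is a smooth positive function of the mean $\rho m_t$. This mean is Gaussian with covariance $\Delta_t=\rho^2(\Sigma_{t-1}-\Sigma_t)$. Differentiating with respect to it gives
$$\nabla\varphi_x=\mathbb E[\nabla\pi(x\mid X)\mid\mathcal F_t]=b\,\mathbb E[\mathbf 1_{Z=x}\,s\mid\mathcal F_t].$$
By Cauchy–Schwarz,
$$\|\nabla\varphi_x\|_{\Delta_t}^2/\varphi_x\le b^2\,\mathbb E[\mathbf 1_{Z=x}\,s^\top\Delta_ts\mid\mathcal F_t].$$
Apply (F2) and sum over $x$. This bounds the information gained at step $t$ by $\frac12b^2\,\mathbb E[s^\top\Delta_ts]$. Summing over $t$,
$$I(Z;\mathcal F_T)\le\tfrac12\rho^2b^2\,\mathbb E[s^\top Ds].$$

Given $X$, the label $Z$ is independent of the transcript. Writing $F(X)=\mathbb E[D\mid X]$ and using $|s|\le1$, we obtain
$$\mathbb E[s^\top Ds]=\mathbb E[s^\top F(X)s]\le\langle\Phi,\mathbb ED\rangle+\mathbb E\|F(X)-\mathbb EF(X)\|.$$

It remains to bound the last term. Let $D_0(g)=\mathbb E[D\mid g]$. The transcript depends on $X$ only through $g$, so
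$$F(y)=\mathbb E\,D_0\big(\rho y+\sqrt{1-\rho^2}X'\big).$$
Differentiating the Gaussian density gives
$$\partial_iF(y)=\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E\Big[X_i'\,D_0\big(\rho y+\sqrt{1-\rho^2}X'\big)\Big].$$
The variables $X'_i$ are orthonormal and $\|D_0\|\le1$. By Bessel's inequality, every unit vector $e$ satisfies
$$e^\top\sum_i(\partial_iF)^2e=\sum_i|\partial_iF\,e|^2\le\frac{\rho^2}{1-\rho^2}.$$
Since $\rho\le1/2$, (F3) gives $\mathbb E\|F(X)-\mathbb EF(X)\|\le3\rho\sqrt L$. ∎

The law of the transcript does not depend on the cluster. Lemma 4, (3) and $r^2T\le\eta$ therefore give
$$\sum_jp_j\frac{I(Z_j;\mathcal F_T)}{\rho^2H_j}\le\frac{288}{c_1^2}(1022\eta+3\eta)=:C_1\eta. \tag{4}$$

For a probability law $\nu$ on $\mathbb R^d$, define
$$\ell_{j,x}(\nu)=\frac1{\pi_j(x)}\int\pi_j(x\mid y)\,\nu(dy).$$
Its mean over $x\sim\pi_j$ is $1$. By Bayes' rule, $\ell_{j,x}(\nu_T)$ is the density of the transcript given $Z_j=x$ with respect to its law under $\Pi_0$. Set
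$$n_j=100(C_1\eta\rho^2H_j+1),\qquad Q(\nu)=\sum_jp_j\,\mathbb E_{x\sim\pi_j}\min\{\ell_{j,x}(\nu),e^{n_j}\}\le1 .$$

The variable $\log\ell_{j,Z_j}(\nu_T)$ has mean $I(Z_j;\mathcal F_T)$. It is below $-t$ with probability at most $e^{-t}$, so its positive part has mean at most $I(Z_j;\mathcal F_T)+1$. Markov's inequality and (4) show that, for every algorithm,
$$\mathbb E[1-Q(\nu_T)]\le\sum_jp_j\,\mathbb P\big(\log\ell_{j,Z_j}(\nu_T)>n_j\big)\le0.02. \tag{5}$$

### C.4 One code for all algorithms

An algorithm may depend on the code, so we make the code accurate at all relevant posteriors simultaneously. Let $\mathcal G$ be the set of laws $\mathcal N(\mu,\Sigma)$ with $|\mu|\le10\sqrt d$ and $\frac34I\preceq\Sigma\preceq I$. Since $\mathbb E|m_T|^2\le d$, every algorithm has $\nu_T\in\mathcal G$ with probability at least $0.99$ under $\Pi_0$.

**A net of posteriors.** Let $\zeta=1/(400d)$. Take $\zeta$-nets of the allowed means and covariances, and subtract $2\zeta I$ from each covariance in the net. This gives a family $\mathcal G'$ of at most $\exp(Cd^2L)$ Gaussian laws.

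Each $\nu=\mathcal N(\mu,\Sigma)\in\mathcal G$ has a partner $\nu'=\mathcal N(\mu',\Sigma')\in\mathcal G'$ with $|\mu-\mu'|\le\zeta$, $\ \zeta I\preceq\Sigma-\Sigma'\preceq3\zeta I$ and $\Sigma'\succeq I/2$. For every $y$,
$$\|y-\mu\|_{\Sigma^{-1}}^2\le\|y-\mu'\|_{\Sigma'^{-1}}^2+\|\mu'-\mu\|_{(\Sigma-\Sigma')^{-1}}^2 .$$
Comparing densities gives $\nu\ge(1+6\zeta)^{-d/2}e^{-\zeta/2}\,\nu'\ge0.99\,\nu'$. Consequently,
$$\ell_{j,x}(\nu)\ge0.99\,\ell_{j,x}(\nu'),\qquad Q(\nu')\ge Q(\nu)-0.01. \tag{6}$$
The second inequality holds because both likelihoods have mean one, so that
$$\mathbb E_x[\ell_{j,x}(\nu)-\ell_{j,x}(\nu')]_+=\mathbb E_x[\ell_{j,x}(\nu')-\ell_{j,x}(\nu)]_+\le0.01 .$$

**The code.** For each $j$, draw $N_j=\lceil C_2d^2Le^{n_j}\rceil$ independent codewords $y_{j,1},\dots,y_{j,N_j}$ from $\pi_j$. Let $S\subseteq\mathcal X'$ be the set of all codewords. Define $\Pi_1$ by drawing $j\sim p$, then a uniform $l\le N_j$, and then $\theta=rg$ from its conditional law given $Z_j=y_{j,l}$.

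Fix $j$ and $\nu'\in\mathcal G'$. The variables $\min\{\ell_{j,y_{j,l}}(\nu'),e^{n_j}\}$ are independent, lie in $[0,e^{n_j}]$, and have mean at most $1$. By the Chernoff bound, their average falls more than $0.01$ below its mean with probability at most $\exp(-10^{-4}N_je^{-n_j}/2)$. For large $C_2$, with probability at least $1/2$ this happens for no pair $(j,\nu')$.

By Lemma 3, the expectation over the code of $\Pi_1(h_S<2\varepsilon)$ is at most $0.01$. This quantity is therefore at most $0.05$ with probability at least $4/5$. Fix a code with both properties.

**Indistinguishability.** For any algorithm, the likelihood ratio of the transcript under $\Pi_1$ against $\Pi_0$ is
$$\Lambda=\sum_j\frac{p_j}{N_j}\sum_l\ell_{j,y_{j,l}}(\nu_T).$$
If $\nu_T\in\mathcal G$ has partner $\nu'$, then (6) and the choice of the code give
$$\Lambda\ge0.99\,(Q(\nu')-0.01)\ge Q(\nu_T)-0.03 .$$
By (5), the total variation distance is
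$$\mathbb E_{\Pi_0}[1-\Lambda]_+\le0.01+0.03+0.02=0.06 .$$

### C.5 The maximum under $\Pi_0$

Fix a point $o_j\in V_j$ for each $j$. A Gaussian union bound shows that, with probability at least $0.99$, for all $j$ and $l$,
$$\langle o_j,g\rangle\le2\sigma\sqrt{2\log(200d^2)},\qquad \langle y_{j,l}-o_j,g\rangle\le24u_j\sqrt{2\log(200d^2N_j)} .$$
We have $\log N_j\lesssim\eta\rho^2H_j+L$, together with $u_j\le4\sigma$ and $u_j\sqrt{H_j}\le2\Psi$. On this event, therefore,
$$h_S(g)\le C_3\big(\sqrt\eta\,\rho\Psi+\sigma\sqrt L\big).$$
Choose $\eta$ so that $C_3\sqrt\eta\le c_1/24$. The hypothesis gives $\sigma\sqrt L\le\rho\Psi/(\eta C_0)$. For large $C_0$ we conclude that $h_S(g)\le t_0$, which means $h_S(\theta)\le\varepsilon$. This proves Theorem 3. ∎

## Appendix D: Proofs of Theorems 1 and 2 and Corollary 1

### D.1 Discarding metrics and treatments

Given a nonempty $S\subseteq\mathcal X$ and a number $\alpha$, define a table $\xi(S,\alpha)$ using a large number $\Xi$:

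- The labels of elements of $S$ receive $\alpha$.
- The other metrics of the treatments represented in $S$ receive $\Xi$.
- All metrics of the remaining treatments receive $-\Xi$.

Whenever $2\max_{x\in\mathcal X}|\langle x,\theta\rangle|+|\alpha|\le\Xi$, only the elements of $S$ affect $\max_{k\ge1}v_k$. In that case,
$$\max_{k\ge1}v_k=\alpha+h_S(\theta)\ \text{ if $S$ is a transversal},\qquad v_1=\alpha-h_S(-\theta)\ \text{ if }K=1. \tag{7}$$

### D.2 Bounds in terms of the variance

Fix $A_0\in\mathcal D_+$ and a subset $\mathcal X'$ with $\sigma_{\mathcal X'}>0$. For any $A\in\mathcal D$, let $A'=(A+A_0)/2$. Choose $x\in\mathcal X'$ with $\|x\|_{A'^{-1}}\ge\sigma_{\mathcal X'}$, and put $w=A'^{-1}x/\|x\|_{A'^{-1}}^2$. Then
$$\langle x,w\rangle=1,\qquad \|w\|_A^2+\|w\|_{A_0}^2\le2/\sigma_{\mathcal X'}^2. \tag{8}$$
In particular, $w$ lies in a bounded set that does not depend on $A$.

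**Lemma 5.** If $\mathcal X'$ is a transversal, or if $K=1$ and $\mathcal X'=\mathcal X$, then $T^*(\varepsilon,\delta)\gtrsim\sigma_{\mathcal X'}^2\log(1/\delta)/\varepsilon^2$ for $\delta\le1/10$.

*Proof.* For a transversal, use the table $\xi(\mathcal X',-2\varepsilon)$. Apply (8) to the algorithm's expected design $T^{-1}\mathbb E_0\sum_tB_{a_t}$ at $\theta=0$. By (7), the control is the only correct answer at $\theta=0$, and it is incorrect at $\theta=4\varepsilon w$. The divergence between the two transcript laws is at most $16\varepsilon^2T/\sigma_{\mathcal X'}^2$, so (F5) gives the claim. For $K=1$, use $\xi(\mathcal X,2\varepsilon)$ and $\theta=-4\varepsilon w$. ∎

**Lemma 6.** In every model, $T^*(\varepsilon,1/10)\gtrsim\sigma^2/(L^2\varepsilon^2)$.

*Proof.* We first extract effects that can be changed independently. By (8) and Lemma 1, there is a list of pairs $(x_l,w_l)$, $l\le m$, such that $x_l\in\mathcal X$, $\langle x_l,w_l\rangle=1$, and $U=\frac1m\sum_lw_lw_l^\top$ satisfies $\langle U,B_a\rangle\le4/\sigma^2$ for all $a$.

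Put $y_l=U^{1/2}x_l$, and let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\frac1m\sum_ly_ly_l^\top$. With $U^{-1/2}$ denoting a pseudo-inverse, the matrix with columns $U^{-1/2}w_l/\sqrt m$ has operator norm at most $1$. Trace duality gives
$$1=\frac1m\sum_l\langle y_l,U^{-1/2}w_l\rangle\le\sum_{n=1}^d\sqrt{\gamma_n}.$$
Since $\sum_{n\le d}1/n\le L$, some $n$ has $\gamma_n\ge(nL)^{-2}$.

Project the vectors $y_l/\sqrt m$ onto the top $n$ eigenvectors and whiten them. This map has squared norm $1/\gamma_n$, and the images satisfy the hypothesis of (F4). We obtain a set $J$ with $|J|\ge n/8$ such that the matrix $Y$ with columns $(y_j)_{j\in J}$ satisfies $Y^\top Y\succeq(n\gamma_n/4)I$.

Let $(e_j)_{j\in J}$ be the columns of $U^{1/2}Y(Y^\top Y)^{-1}$. Then $\langle x_l,e_j\rangle=\mathbf 1_{l=j}$ for $l,j\in J$, and $\sum_je_je_j^\top\preceq4U/(n\gamma_n)$. Hence
$$\sum_{j\in J}\|e_j\|_{B_a}^2\le128\,|J|L^2/\sigma^2\qquad\text{for all }a. \tag{9}$$

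Use the table $\xi(\{x_j:j\in J\},2\varepsilon)$, and partition $J$ into nonempty groups $J_k$ according to treatment. Draw independent uniform indices $j_k\in J_k$.

- Under the law $\mathbb P$, the parameter is $\theta=-4\varepsilon\sum_ke_{j_k}$. Every treatment has value at most $-2\varepsilon$, so only the control is correct.
- Under the law $\mathbb P^{(k)}$, the $k$-th term of this sum is omitted. Then $v_k=2\varepsilon$, so the control is incorrect.

Define
$$R_k=\sum_t\sum_{j\in J_k}\|e_j\|_{B_{a_t}}^2,\qquad r_k=\frac{|J_k|}{100\varepsilon^2}.$$
Halt the algorithm just before any pull that would make $R_k$ exceed $r_k$. Condition on the indices of the other groups, and apply (F5) together with convexity over $j_k$. The halted transcripts satisfy
$$\mathrm{KL}(\mathbb P^{(k)}\,\|\,\mathbb P)\le8\varepsilon^2r_k/|J_k|=0.08 .$$
By Pinsker's inequality, $\mathbb P(R_k\le r_k,\ \hat k=0)\le0.1+0.2$. Since $\mathbb P(\hat k=0)\ge0.9$, it follows that $\mathbb P(R_k>r_k)\ge0.6$.

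Summing over $k$ gives $\mathbb E\sum_kR_k\ge0.006\,|J|/\varepsilon^2$. By (9), the same sum is at most $128\,T|J|L^2/\sigma^2$. ∎

### D.3 Combining the bounds

*Proof of Theorem 1.* The upper bound follows from Propositions 1 and 2.

Suppose first that $\Psi\ge C_0\sigma(L+\sqrt{\log M})$. Apply Theorem 3 with accuracy $4\varepsilon$ and use the table $\xi(S,-6\varepsilon)$. Take $\Xi$ so large that (7) holds with probability at least $0.99$ under both priors.

A correct algorithm then returns the control with probability at least $0.84$ under $\Pi_0$, and with probability at most $0.16$ under $\Pi_1$. By Theorem 3 this requires $T\gtrsim\Psi^2/(L\varepsilon^2)$. Proposition 1 then gives $T\gtrsim W^2/(L^3\varepsilon^2)$.

In the remaining case, Proposition 1 gives $W^2\lesssim\sigma^2L^2(L^2+\log M)$, and Lemma 6 completes the proof. ∎

*Proof of Theorem 2.* If $M=1$, the set $\mathcal X$ is itself a transversal. Lemma 5 therefore gives the confidence term in both cases. It also gives the width term when $\Psi<C_0\sigma L$, because then $W^2\lesssim\sigma^2L^4$.

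Suppose that $\Psi\ge C_0\sigma L$. For $M=1$, the first case of the preceding proof applies. For $K=1$, apply Theorem 3 to the auxiliary model in which each vector of $\mathcal X$ is a separate treatment with one metric. This model has the same $W$, $\sigma$ and $\Psi$.

Reflect both priors through the origin. The total variation bound is preserved, since an algorithm can negate its observations. Now repeat the same argument with the table $\xi(S,6\varepsilon)$ and the second identity in (7), exchanging the roles of the two answers. ∎

*Proof of Corollary 1.* Choose a finite $\mathcal X_0\subseteq\mathcal X$ with $\mathcal X\subseteq2\operatorname{conv}(\pm\mathcal X_0)$. Keep all of $\mathcal X$ as actions, and regard each element of $\mathcal X_0$ as a treatment with one metric. This reduces $W$ by at most a factor of two. Let $\sigma$ and $\Psi$ refer to this model.

Given a selection algorithm for $S$, pull its recommendation $\lceil16/\varepsilon^2\rceil$ more times and compare the sample mean with $4\varepsilon$. This tests $h_S\le3\varepsilon$ against $h_S\ge6\varepsilon$ with both errors at most $0.11$, using $T'\le T+17/\varepsilon^2$ pulls.

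If $\Psi\ge C_0\sigma L$, take $S$ from Theorem 3, which gives $T'\gtrsim\Psi^2/(L\varepsilon^2)$. Otherwise take $S=\mathcal X_0$ and compare $\theta=0$ with $\theta=6\varepsilon w$ as in Lemma 5, which gives $T'\gtrsim\sigma^2/\varepsilon^2$. In both cases, Proposition 1 yields $T'\gtrsim W^2/(L^4\varepsilon^2)$. ∎
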